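# Multiparametric optimization: on the Lipschitz structure of the Karush–Kuhn–Tucker set

Claude

*Autonomous unpublished manuscript*

We study finite dimensional optimization problems with $C^2$ data depending on $p$ parameters. Let $\Sigma$ be the set of Karush–Kuhn–Tucker points satisfying the Mangasarian–Fromovitz constraint qualification. Generically, $\Sigma$ is a topological manifold, although its combinatorial partition may have stable singularities and its points need not depend Lipschitz continuously on the parameter. We prove that for an open and dense set of data, in all dimensions, $\Sigma$ is locally bi-Lipschitz homeomorphic with $\mathbb R^p$. For polynomial constraints no genericity is needed, provided that all right-hand sides and all linear perturbations of the objective are among the parameters. Two stable examples mark the limits of the result. The charts cannot in general be restrictions of $C^1$ mappings, and the conclusion fails for a second order cone constraint.

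**Keywords:** Parametric optimization, Karush–Kuhn–Tucker set, Lipschitz manifold, Lipschitz stratification

## 1. Introduction

For $y\in\mathbb R^p$, let $\mathcal P(y)$ be the following problem in the variable $x\in\mathbb R^n$:
$$\mathcal P(y):\qquad \min\{\,f(x,y)\mid h_i(x,y)=0,\ i\in\mathcal H;\ \ g_j(x,y)\ge0,\ j\in\mathcal G\,\}.$$
The index sets are finite and disjoint, and $m:=|\mathcal H|+|\mathcal G|$. The data $(f,h,g)$ are of class $C^2$. We write $\mathcal G_0(x,y)$ for the set of active inequalities. A feasible $x$ is a Karush–Kuhn–Tucker point (KKT-point) if some $\mu\in\mathbb R^m$ satisfies

**KKT1** $\quad\mu_j\ge0$ for $j\in\mathcal G_0(x,y)$, and $\mu_j=0$ for $j\in\mathcal G\setminus\mathcal G_0(x,y)$,

**KKT2** $\quad D_xf=\sum_{i\in\mathcal H}\mu_iD_xh_i+\sum_{j\in\mathcal G}\mu_jD_xg_j$ at $(x,y)$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) consists of two conditions:

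**MF1** $\quad$ The vectors $D_xh_i(x,y)$, $i\in\mathcal H$, are linearly independent.

**MF2** $\quad$ Some vector in their common kernel has a positive product with all $D_xg_j(x,y)$, $j\in\mathcal G_0(x,y)$.

Our subject is the set
$$\Sigma:=\{(x,y)\mid x\text{ is a KKT-point of }\mathcal P(y)\text{ at which MFCQ holds}\}.$$

For generic data, $\Sigma$ is a topological manifold. This is due to Kojima, Hirabayashi 1984 for $p=1$, to Hirabayashi, Shida, Shindoh 1993 for $p=2$, and to Günzel 1993 in general (see also Günzel 2014). Its finer structure is complicated. Günzel, Hirabayashi, Jongen 1994 partitioned $\Sigma$ according to the combinatorial type of the polytope of multipliers. Using ideas of Mnëv 1988, they showed that the classes may have stable singularities.

This raises the question of how singular $\Sigma$ itself is. Topological charts give no control of distances, and sensitivity analysis is concerned with distances. We ask whether $\Sigma$ has charts which preserve distances up to a constant factor.

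If the active gradients are linearly independent, the multiplier is a Lipschitz function on $\Sigma$, and such charts are classical for generic data. If the feasible set is fixed and the parameter is a linear perturbation of the objective, they come from the parametrization of Minty 1962 (cf. Poliquin, Rockafellar 1996). Under MFCQ with moving constraints, however, even the solution of a strictly convex problem need not be Lipschitz in the parameter (Robinson 1982). No differentiable change of coordinates removes this defect.

**Example 1.1** Let $n=p=2$, $f=x_2+x_1^2/2$ and $g_{1,2}=x_2\pm(y_1x_1-y_2)$. Put $\delta_i:=\det(D_xf,D_xg_i)$. Then $(g_1,g_2,\delta_1,\delta_2)$ are local coordinates at the origin, and $\Sigma$ locally contains the half-planes
$$\{g_1=\delta_1=0,\ g_2\ge0\}\quad\text{and}\quad\{g_2=\delta_2=0,\ g_1\ge0\}.$$
They meet in one point only, so no linear mapping into $\mathbb R^2$ is injective on their union. Hence no $C^1$ mapping $\mathbb R^4\to\mathbb R^2$ is bi-Lipschitz on $\Sigma$ near that point. In particular, $\Sigma$ is not a Lipschitz graph over $\mathbb R^2$ in any $C^1$ coordinates. All this persists under $C^2$-small perturbations of the data.

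Nevertheless, the answer to our question is affirmative. The space of data carries the strong $C^2$-topology (cf. Hirsch 1976).

**Theorem 1.1** *For all $n,p,\mathcal H,\mathcal G$ there is an open and dense set $\mathcal F\subset C^2(\mathbb R^{n+p})^{1+m}$ such that, for all data in $\mathcal F$, the set $\Sigma$ is a Lipschitz manifold of dimension $p$.*

The term is used in the following sense.

**Definition 1.1** *A mapping $\varphi$ is $L$-bi-Lipschitz if $|q-q'|/L\le|\varphi(q)-\varphi(q')|\le L|q-q'|$ for all $q,q'$. A set $X\subset\mathbb R^N$, with the distance of $\mathbb R^N$, is a Lipschitz manifold of dimension $k$ if each point has a neighborhood in $X$ which is bi-Lipschitz homeomorphic with an open subset of $\mathbb R^k$.*

Thus the singularities of the partition code leave no trace in the local bi-Lipschitz type of a generic $\Sigma$. Minimizing a Lipschitz function over such a $\Sigma$ is locally an unconstrained Lipschitz problem in $p$ variables, with the same local minimizers and the same orders of growth.

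There is also a version without genericity. Let $\Sigma^{\rm can}$ be the set $\Sigma$ of the following problem with parameter $(y,c,d)\in\mathbb R^{p+n+m}$:
$$\min\{f(x,y)-c^\top x\mid h_i(x,y)=d_i,\ g_j(x,y)\ge d_j\}.$$

**Theorem 1.2** *If $f$ is of class $C^2$ and $h,g$ are polynomial, then $\Sigma^{\rm can}$ is a Lipschitz manifold of dimension $p+n+m$.*

These theorems do not follow from their topological counterparts. A polyhedron may be a topological manifold without being a Lipschitz manifold (Siebenmann, Sullivan 1979), and strong metric regularity does not guarantee bi-Lipschitz charts (Semmes 1996). In fact, the analogue of Theorem 1.1 for a second order cone constraint is false (Remark 3.1).

The proof combines convexity with two tools from outside optimization. The first is the Lipschitz stratification of Mostowski 1985 and Parusiński 1988, in the uniform version of Halupczok, Yin 2018. The second is the Lipschitz deformation theorem of Sullivan 1979 (cf. Tukia, Väisälä 1981), which we apply in a compactness argument modeled on Cheeger, Kister 1970. The new ingredient is a class of slices of the characteristic set in jet-space which is closed under dimension reduction and contains cells at every scale. The resulting charts are not explicit, and we do not claim that they are semialgebraic or extend to the ambient space.

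Section 2 introduces the slices and reduces both theorems to a statement about them. Section 3 proves that statement.

## 2. Slices in jet-space

Ambient spaces carry the maximum norm, and $B(q,r)$ is the open ball. Let $W:\mathbb R^a\to\mathbb R^{n\times m}$ be a polynomial mapping. The columns of $W(v)$ stand for the constraint gradients, $w$ for the gradient of the objective, and $b$ for the values of the inequality constraints. For $I\subset\mathcal G$ put
$$M_I:=\{\mu\in\mathbb R^m\mid \mu_i\ge0,\ i\in I;\ \ \mu_i=0,\ i\in\mathcal G\setminus I\},\qquad C_I(v):=W(v)M_I .$$
The cones $C_I(v)$ are convex and increase with $I$. With $I(b):=\{i\in\mathcal G\mid b_i=0\}$, the characteristic set is
$$\mathbf K:=\{(b,v,w)\in\mathbb R^{\mathcal G}\times\mathbb R^a\times\mathbb R^n\mid b\ge0,\ w\in C_{I(b)}(v)\}.$$
We write $u=(v,w)$. Note that $(b,u)\in\mathbf K$ implies $(0,u)\in\mathbf K$.

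**Definition 2.1** *Let $q_0=(0,u_0)=(0,v_0,w_0)\in\mathbf K$, $E\subset\{1,..,a\}$ and $F\subset\{1,..,n\}$. The set*
$$X:=\{(b,v,w)\in\mathbf K\mid v_E=(v_0)_E,\ w_F=(w_0)_F\}$$
*is called a slice with center $q_0$ and formal dimension $k:=a+m-|E|-|F|$.*

*Let $\Lambda\ge1$ and $0<r\le1$. The slice is $\Lambda$-admissible with radius $r$ if $|v|\le\Lambda$ on $B(u_0,r)$ and if the following holds whenever $(v,w)\in B(u_0,r)$, $I\subset\mathcal G$ and $w\in C_I(v)$:*

*(A1) Every $\mu\in M_{\mathcal G}$ with $W(v)\mu=w$ satisfies $|\mu|\le\Lambda$.*

*(A2) For every $\beta\in\mathbb R^F$ with $|\beta-w_F|\le r/\Lambda$ there is $w'\in C_I(v)$ with $w'_F=\beta$ and $|w'-w|\le\Lambda|\beta-w_F|$.*

If $(0,u)\in X$ and $B(u,\rho)\subset B(u_0,r)$, then $X$ is also $\Lambda$-admissible with center $(0,u)$ and radius $\rho$. By (A1), $X$ coincides with its closure over $B(u_0,r)$. Only this part matters, and we replace $X$ by its closure when convenient.

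Unless stated otherwise, constants depend on $W$ and $\Lambda$ only. In particular, they do not depend on $r$.

**Lemma 2.1** *There is a constant $C\ge1$ with the following property. Let $X$ be $\Lambda$-admissible with radius $r$, let $(v,w)\in B(u_0,r/2)$ and $w\in C_I(v)$. If $|v'-v|\le d$ and $|\beta-w_F|\le d$, where $d\le r/C$, then some $w'\in C_I(v')$ satisfies $w'_F=\beta$ and $|w'-w|\le Cd$.*

*Proof.* Write $w=W(v)\mu$ with $\mu\in M_I$. By (A1), the point $W(v')\mu\in C_I(v')$ has distance $O(d)$ from $w$. Apply (A2) at that point. ■

**Lemma 2.2 (Slicing Lemma)** *There is a constant $\Lambda'$ with the following property. Let $X$ be $\Lambda$-admissible with center $q_0$ and radius $r$. Let $\xi$ be a vector field on $B(q_0,r)$ with $|\xi(q_0)|=1$ and Lipschitz constant at most $1/r$, whose flow preserves $X$.*

*Then one further coordinate $j$ of $u$, with $\xi_j(q_0)\ne0$, can be fixed such that the resulting slice $X'$ is $\Lambda'$-admissible with radius $r/\Lambda'$. The flow gives a $\Lambda'$-bi-Lipschitz homeomorphism between neighborhoods of $(0,q_0)$ in $\mathbb R\times X'$ and of $q_0$ in $X$, each containing the ball of radius $r/\Lambda'$.*

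*Proof.* Write $\xi(q_0)=(\dot b,\dot v,\dot w)$. The trajectory of $q_0$ stays in $X$ in both time directions, so $\dot b=0$, $\dot v_E=0$ and $\dot w_F=0$. Let $\eta>0$ be a sufficiently small constant. The $O$-terms below have constants independent of $\eta$.

*Case 1: $|\dot v_j|\ge\eta$ for some $j$.* Add $j$ to $E$. The conditions for admissibility do not involve $E$.

*Case 2: $|\dot v|<\eta$.* Replacing $\xi$ by $-\xi$ if necessary, we have $\dot w_j=1$ for some $j\notin F$. Put $t:=\eta r$. We verify (A2) for $F\cup\{j\}$ on $B(u_0,\eta t)$.

Let $(v,w)$ lie in this ball, with $w\in C_I(v)$. Lemma 2.1 yields a point $(v^1,w^1)=u_0+O(\eta t)$ with $w^1\in C_I(v^1)$ whose $E$- and $F$-coordinates are those of $u_0$. Put $b_i:=0$ on $I$ and $b_i:=t$ on $\mathcal G\setminus I$. Then $q:=(b,v^1,w^1)\in X$. In time $\pm t$ the flow carries $q$ to
$$(b^\pm,v^\pm,w^\pm)=q\pm t\,\xi(q_0)+O(\eta t).$$
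The components of $b^\pm$ outside $I$ are still positive, hence $w^\pm\in C_I(v^\pm)$. Moreover, $v^\pm-v$ and $w^\pm_F-w_F$ are $O(\eta t)$. A second application of Lemma 2.1 gives
$$\tilde w^\pm\in C_I(v),\qquad \tilde w^\pm_F=w_F,\qquad \tilde w^\pm=w\pm t\dot w+O(\eta t).$$
For small $\eta$ we obtain $\pm(\tilde w_j^\pm-w_j)\ge t/2$ and $|\tilde w^\pm-w|\le2t$.

Given $\gamma\in\mathbb R^F$ with $|\gamma|\le t/(8\Lambda)$, use (A2) to choose $w'\in C_I(v)$ with $w'_F=w_F+2\gamma$ and $|w'-w|\le t/4$. Consider the midpoints between $w'$ and the points of the segment $[\tilde w^-,\tilde w^+]$. They lie in $C_I(v)$, within $2t$ of $w$. Their $F$-part is $w_F+\gamma$, and their $j$-th coordinates cover $[w_j-t/8,w_j+t/8]$. Shrinking towards $w$, we obtain (A2) for $F\cup\{j\}$ with constant $16\Lambda$.

In both cases $|\xi_j|\ge\eta/2$ on $B(q_0,\eta r/2)$. Hence the flow, started on the hyperplane on which the coordinate $j$ is fixed, defines bi-Lipschitz coordinates on a ball of radius comparable to $r$, with constants depending only on $\eta$. In these coordinates $X$ is $\mathbb R\times X'$. ■

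The vector fields come from Lipschitz stratifications. Their existence with uniform constants in families is proved in Halupczok, Yin 2018. The extension of vector fields along them is due to Mostowski 1985 and Parusiński 1988.

**Fact 2.1** *For every semialgebraic family of closed subsets of $\mathbb R^N$ there is a number $N_0\ge1$ such that each member $X$ has a filtration $X^0\subset X^1\subset\dots\subset X^N=X$ by closed semialgebraic sets with the following properties.*

1. *The set $X^0$ has at most $N_0$ points. Each stratum $X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$.*
2. *Each unit tangent vector to $X^j\setminus X^{j-1}$ at a point $q$ extends to a vector field on $\mathbb R^N$ which is tangent to all strata and has Lipschitz constant at most $N_0/\min\{1,\operatorname{dist}(q,X^{j-1})\}$.*

By uniqueness of trajectories, the flow of a Lipschitz field tangent to all strata preserves each $X^j$.

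**Assumption\*** *Every admissible slice of formal dimension $k$ is, near its center, a Lipschitz manifold of dimension $k$.*

We now derive both theorems from Assumption\*. Near a given point of $\Sigma$ we discard the inactive constraints, so that $b=0$ there. Then MFCQ says that $W(v_0)\mu\ne0$ for $0\ne\mu\in M_{\mathcal G}$, which implies (A1) on a small ball. Hence $\mathbf K$ itself, with $E=F=\emptyset$, is an admissible slice.

For Theorem 1.2 take $v=(x,y)$, and let $W(v)$ be the matrix of constraint gradients. The $C^1$ diffeomorphism
$$(x,y,c,d)\mapsto(h-d_{\mathcal H},\ g-d_{\mathcal G},\ (x,y),\ D_xf^\top-c)$$
maps $\Sigma^{\rm can}$ locally onto $\{0\}\times\mathbf K$. Each discarded constraint contributes a factor $\mathbb R$. The theorem follows.

For Theorem 1.1 take $\mathbb R^a=\mathbb R^{n\times m}$ and $W(v)=v$. Stratify the closure of $\mathbf K$ by Fact 2.1, and consider the reduced jet extension
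$$j^1:=(h,\ g,\ (D_xh^\top,D_xg^\top),\ D_xf^\top).$$
Let $\mathcal F$ consist of the data for which $j^1$ is transversal to $\{0\}\times S$ for all strata $S$, and for which the same holds with $\mathcal G$ replaced by any of its subsets. Each stratum is a finite union of analytic manifolds, so $\mathcal F$ is dense by the jet transversality theorem. The stratified set is closed, and tangent vectors extend to continuous fields tangent to all strata. Hence $\mathcal F$ is open.

Take data in $\mathcal F$ and $(\bar x,\bar y)\in\Sigma$. Locally $\Sigma=(j^1)^{-1}(\{0\}\times\mathbf K)$. Write $j^1(\bar x,\bar y)=(0,q_0)$, and let $S$ be the stratum of $q_0$, of dimension $d$. Extend a basis of $T_{q_0}S$ to Lipschitz fields $\xi^1,..,\xi^d$ tangent to all strata.

Apply Lemma 2.2 to $\xi^1$, with a small radius, and let $j$ be the coordinate obtained. Replace $\xi^i$, $i>1$, by $\xi^i-(\xi^i_j/\xi^1_j)\xi^1$ and normalize at $q_0$. The new fields are tangent to the strata and preserve the new slice. After $d$ such steps we have an admissible slice $Y$ of formal dimension $nm+m-d$ and a local bi-Lipschitz homeomorphism $\Theta:\mathbb R^d\times Y\to\mathbf K$. It is a composition of flows of fields whose values at $q_0$ form a basis of $T_{q_0}S$.

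Therefore $\Sigma$ is locally bi-Lipschitz homeomorphic with the solution set of
$$j^1(x,y)-(0,\Theta(t,q))=0,\qquad t\in\mathbb R^d,\ q\in Y.$$
A short-time flow differs from the identity by a mapping with small Lipschitz constant. Thus, for fixed $q$ near $q_0$, the left-hand side differs from the linear mapping
$$T(x,y,t):=Dj^1(\bar x,\bar y)(x,y)-\Big(0,\sum_i t_i\xi^i(q_0)\Big)$$
by a mapping whose Lipschitz constant is arbitrarily small near $(\bar x,\bar y,0)$. By transversality, $T$ is surjective. The contraction principle shows that the solution set is locally a Lipschitz graph over $\ker T\times Y$. By Assumption\* it is a Lipschitz manifold of dimension
$$(n+p+d)-(m+nm+n)+(nm+m-d)=p.$$

## 3. Proof of the theorems

It remains to verify Assumption\*, which we do by induction on the formal dimension. Away from a bounded number of points, a slice is locally the product of an interval and a smaller slice. Around an exceptional point we find bi-Lipschitz spheres at all scales and fill in the regions between them. The constants must not deteriorate as the scale tends to zero, so we prove a quantitative statement.

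**Definition 3.1** *A set $X\subset\mathbb R^N$ is $(L,r)$-regular at $q\in X$, of dimension $k$, if there is an $L$-bi-Lipschitz mapping $\psi$ from the open Euclidean ball of radius $r$ in $\mathbb R^k$ into $X$, with $\psi(0)=q$, whose image contains $X\cap B(q,r/L)$.*

Convergence of closed sets is meant in the sense of Painlevé–Kuratowski. The first two of the following rules are immediate, and the third follows from the Arzelà–Ascoli theorem.

(R1) Regularity persists if $r$ is decreased, or if $L$ and $r$ are multiplied by the same factor $\ge1$.

(R2) $(L,r)$-regularity at $q$ implies $(L,r/2)$-regularity at all points of $X\cap B(q,r/(4L))$.

(R3) If $X_\nu\to X$, $q_\nu\to q$ and each $X_\nu$ is $(L,r)$-regular at $q_\nu$, then $X$ is $(L,r)$-regular at $q$.

By (R1), constant factors in the radius can be absorbed into $L$. We do so without further mention.

**Proposition 3.1** *For all $W$ and $\Lambda$ there is $L$ such that every $\Lambda$-admissible slice with center $(0,u_0)$, radius $r$ and formal dimension $k$ is $(L,r)$-regular, of dimension $k$, at each of its points of the form $(b,u_0)$.*

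The proposition implies Assumption\*. Its proof rests on three lemmas.

### Cells

A *$k$-cell* in $X$ is an open subset of $X$ which admits a locally bi-Lipschitz homeomorphism onto $\mathbb R^k$. No bound on the constants is required. A slice is called *injective* if $W(v)$ is injective whenever $v_E=(v_0)_E$.

**Lemma 3.1 (Cell Lemma)** *There is a constant $M$ such that, for every injective $\Lambda$-admissible slice $X$ with radius $r$ and every $0<s\le r/M$, some $k$-cell $U$ satisfies $X\cap B(q_0,s)\subset U\subset B(q_0,Ms)$. In particular, $k\ge0$.*

*Proof.* Take $M:=6C$. Put $\beta:=(w_0)_F$, let $W_F$ consist of the rows of $W$ indexed by $F$, and let
$$V_t:=\{v\mid v_E=(v_0)_E,\ |v-v_0|<t\},\qquad P(v):=\{\mu\in M_{\mathcal G}\mid W_F(v)\mu=\beta\}.$$
For $v\in V_{3s}$, Lemma 2.1 gives $\mu\in P(v)$ with $|W(v)\mu-w_0|\le3Cs$. By (A2), $W_F(v)$ is surjective. Hence
$$\mathcal A:=\{(v,z)\in V_{3s}\times\mathbb R^m\mid W_F(v)z=\beta\}$$
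is a smooth affine bundle of total dimension $k$.

For $(v,z)\in\mathcal A$, let $\mu$ be the Euclidean projection of $z$ onto $P(v)$. We regard $b\in\mathbb R^{\mathcal G}$ as a vector in $\mathbb R^m$. Then $\mu\in P(v)$ is characterized by the existence of $b,\lambda$ with
$$\mu-z=b+W_F(v)^\top\lambda,\qquad b\ge0,\qquad b^\top\mu=0 .$$
Let $\mathcal A'\subset\mathcal A$ be the set where $|W(v)\mu-w_0|<r$. At its points, apply (A2) with $I=\{i\in\mathcal G\mid\mu_i>0\}$. It shows that the columns of $W_F(v)$ indexed by $\mathcal H\cup I$ span $\mathbb R^F$. This means that the active constraints of $P(v)$ at $\mu$ are linearly independent. The projection problem is strongly convex, so $(\mu,b)$ is unique and locally Lipschitz in $(v,z)$ (Robinson 1980).

Thus $\mathcal A'$ is open, and $\Phi(v,z):=(b,v,W(v)\mu)$ maps it onto the open subset of $X$ given by $v\in V_{3s}$, $|w-w_0|<r$. The inverse is $z=\mu-\Pi(v)b$. Here $\Pi(v)$ is the orthogonal projector onto $\ker W_F(v)$, and $\mu$ is recovered from $w$ by injectivity of $W(v)$. So $\Phi$ is locally bi-Lipschitz.

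For $\varepsilon>0$ put
$$O_\varepsilon:=\{(v,z)\in\mathcal A\mid v\in V_{2s};\ \ z_i>-\varepsilon,\ i\in\mathcal G;\ \ |W(v)z-w_0|<4Cs\}.$$
This open set has nonempty convex fibres over a box, so it is diffeomorphic with $\mathbb R^k$. The closures of the $O_\varepsilon$ are compact. On their intersection we have $z\in P(v)$, hence $\mu=z$ and $b=0$. For small $\varepsilon$ it follows that $O_\varepsilon\subset\mathcal A'$ and that $U_1:=\Phi(O_\varepsilon)$ is a $k$-cell in $B(q_0,5Cs)$.

The cell $U_1$ contains all $(0,u)\in X$ with $|u-u_0|\le s$. By compactness, it contains all $(b,u)\in X$ with $|u-u_0|\le s$ and $|b|\le\varepsilon'$, for some $\varepsilon'\in(0,s)$. Choose a piecewise linear homeomorphism $\chi$ of $[0,\infty)$ with $\chi(\varepsilon')=s$ and $\chi(t)=t$ for $t\ge2s$. The mapping $(b,u)\mapsto(\chi(|b|)\,b/|b|,u)$ is a bi-Lipschitz homeomorphism of $X$, and it carries $U_1$ to the required cell. ■

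### Lipschitz topology

The next result holds in every dimension, including four (Sullivan 1979; Tukia, Väisälä 1981, Section 3).

**Fact 3.1** *Let $O\subset\mathbb R^k$ be open and $Q\subset O$ compact. Let $\alpha_\nu:O\to\mathbb R^k$ be uniformly bi-Lipschitz and converge uniformly to the inclusion. Then, for large $\nu$, there are uniformly bi-Lipschitz homeomorphisms $\hat\alpha_\nu$ of $\mathbb R^k$ which equal $\alpha_\nu$ on $Q$, equal the identity outside $O$, and converge uniformly to the identity.*

We also need the Lipschitz annulus theorem, from the same sources, with prescribed boundary values. Let $\mathbb S$ be the unit sphere of $\mathbb R^k$, $k\ge2$, and let $J:=[-\frac13,\frac13]$.

**Fact 3.2** *Let $e:\mathbb S\times(J\cup(1+J))\to\mathbb R^k$ be $L$-bi-Lipschitz, with the same orientation on both components. Let $P$ be the domain between $e(\mathbb S\times0)$ and $e(\mathbb S\times1)$. Suppose that $e$ sends the points with $0<t<1$ into $P$. Then $e|_{\mathbb S\times\{0,1\}}$ extends to an $L'$-bi-Lipschitz homeomorphism $\mathbb S\times[0,1]\to\overline P$, where $L'$ depends only on $k$ and $L$.*

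We recall how this form is obtained. By the Lipschitz Schoenflies theorem (Luukkainen, Väisälä 1977), the parametrization of a thinner collar of each sphere extends to a bi-Lipschitz ball. Such a ball can be made round, parametrization included, by a bi-Lipschitz homeomorphism supported in any domain containing it. Indeed, Fact 3.1, applied to blow-ups at a point of differentiability, makes the parametrization affine near that point. A radial compression moves the ball into this neighborhood, and affine balls can be moved by diffeomorphisms. Treating the outer ball and then the inner one gives the extension.

If $L'$ were not uniform, take a sequence $e_\nu$ with unbounded optimal constants. After translations, a subsequence converges to some $e$ satisfying the hypotheses. Fact 3.1, applied to $e_\nu e^{-1}$, transports the extension of $e$ to extensions of the $e_\nu$ with bounded constants, a contradiction.

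**Lemma 3.2 (Comparison Lemma)** *Let closed sets $X_\nu$ converge to $X$, and let $Q\subset X$ be compact. Suppose that all $X_\nu$ are $(L,r)$-regular, of dimension $k$, at all their points in a fixed neighborhood of $Q$. Then, along a subsequence, there are uniformly bi-Lipschitz mappings $\varphi_\nu$ from a fixed neighborhood of $Q$ in $X$ into $X_\nu$ which converge uniformly to the inclusion. If points $q_\nu\in X_\nu$ converge to a point of $Q$, then $q_\nu$ lies in the image of $\varphi_\nu$ for large $\nu$.*

*Proof.* Write $Q$ as a finite union of compact sets $Q_j\subset B(q^j,r/(2L))$, where $q^j\in Q$. Choose charts $\psi^j_\nu$ of $X_\nu$, as in Definition 3.1, at points converging to $q^j$. Along a subsequence they converge to charts $\psi^j$ of $X$. The mappings $\psi_\nu^j(\psi^j)^{-1}$ have the required properties near $Q_j$.

Suppose that $\varphi_\nu$ has been constructed near $Q':=Q_1\cup\dots\cup Q_{j-1}$. Near $(\psi^j)^{-1}(Q'\cap Q_j)$, the mappings $\alpha_\nu:=(\psi^j_\nu)^{-1}\varphi_\nu\psi^j$ satisfy the hypotheses of Fact 3.1. Apply it to a compact neighborhood of this set. Then $\psi_\nu^j\hat\alpha_\nu(\psi^j)^{-1}$ is defined near $Q_j$ and agrees with $\varphi_\nu$ near $Q'\cap Q_j$.

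The two mappings therefore fit together on a fixed compact neighborhood of $Q'\cup Q_j$. The result is uniformly bi-Lipschitz on pairs of points closer than a fixed Lebesgue number. On the other pairs this follows from the convergence to the inclusion.

Finally, let $q_\nu\to q\in Q_j$. The mappings $(\psi^j_\nu)^{-1}\varphi_\nu\psi^j$ converge to the identity near $(\psi^j)^{-1}(q)$. By degree theory, their images contain a fixed neighborhood of this point. This gives the last assertion. ■

**Lemma 3.3 (Removal Lemma)** *Let $X\subset\mathbb R^N$ be closed, $0\in X$ and $M\ge1$. Assume:*

*(N1) $X$ is $(M,|q|)$-regular, of dimension $k$, at every $q\in X$ with $0<|q|<1$.*

*(N2) For every $0<s\le1/M$ there is a $k$-cell $U$ with $X\cap B(0,s)\subset U\subset B(0,Ms)$.*

*Then $X$ is $(L,1)$-regular at $0$, where $L$ depends only on $N,k,M$.*

*Proof.* In this proof, constants depend on $N,k,M$ only. Let $U_0$ be the cell for $s=1/M$, and put $A(s,t):=\{q\in X\mid s\le|q|\le t\}$. The case $k=0$ is trivial.

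Let $k=1$. Covering by charts shows that $A(s/2,s)$, and hence $X\cap B(0,s)$, has length $O(s)$. Take small $q,q'\in X$ with $|q'|\le|q|$. The arc between them in $U_0$ has length $O(|q-q'|)$. This follows from (N1) if $|q-q'|<|q|/M$, and from (N2) otherwise. So arc length gives the chart.

From now on let $k\ge2$, and put $R:=4M$.

*Step 1.* We claim that there is a constant $L_1$ such that, for every $s\le R^{-3}$, the rescaled set $X/s$ admits $L_1$-bi-Lipschitz mappings
$$e:\mathbb S\times J\to A(3/2,R),\qquad \iota:A(1/2,2R^2)\to\mathbb R^k,$$
where the annuli refer to $X/s$, with the following property:

(P) Every path in $X/s$ from a point with $|q|\le1$ to a point with $|q|\ge R$ meets $e(\mathbb S\times0)$.

Otherwise there are rescaled sets $X_\nu$ for which no constant $L_1\le\nu$ works. Pass to a convergent subsequence, and apply Lemma 3.2 to the part $1/4\le|q|\le3R^2$ of the limit. For $\nu\ge\nu_0$, the mapping $\varphi_\nu$ moves points by less than $1/20$, and its image contains the annulus $A(1/2,2R^2)$ of $X_\nu$.

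The set $X_{\nu_0}$ has a cell which contains $X_{\nu_0}\cap B(0,3)$ and lies in $B(0,3M)$. A sufficiently large round shell in this cell gives a bi-Lipschitz mapping $e_0:\mathbb S\times J\to A(2,3M)$ whose middle sphere encloses all points with $|q|\le2$. A larger cell gives a bi-Lipschitz mapping $\iota_0$ of the compact part $|q|\le3R^2$ into $\mathbb R^k$.

Put $\theta_\nu:=\varphi_\nu\varphi_{\nu_0}^{-1}$. The constants of $e:=\theta_\nu e_0$ and $\iota:=\iota_0\theta_\nu^{-1}$ are bounded independently of $\nu$. A path as in (P) has a subpath in $A(1,R)$ from $|q|=1$ to $|q|=R$. Its image under $\theta_\nu^{-1}$ runs from $B(0,2)$ to the exterior of $B(0,3M)$, so it meets $e_0(\mathbb S\times0)$. Hence (P) holds, a contradiction.

*Step 2.* For $s_i:=R^{-i}$, $i\ge3$, scale these mappings back to $X$ and call them $e_i,\iota_i$. By the Jordan–Brouwer theorem in $U_0$, the sphere $S_i:=e_i(\mathbb S\times0)$ has a connected inside and a connected outside. The outside is not relatively compact in $U_0$, so it contains points with $|q|>Rs_i$. By (P), the inside contains all points of $X$ with $|q|\le s_i$ and is contained in $B(0,Rs_i)$. Thus the spheres are nested and shrink to $0$.

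After reflections of $J$ and $\mathbb S$, we may assume that each $e_i$ sends negative $t$ to the inside, and that all $e_i$ have the same orientation in $U_0$.

For $i\ge4$, let $P_i\subset A(s_i,R^2s_i)$ be the compact region between $S_i$ and $S_{i-1}$. By invariance of domain, $\iota_i$ maps its connected interior onto a set which is open and closed in $\mathbb R^k\setminus\iota_i(S_i\cup S_{i-1})$. This set is adjacent to both image spheres, so it is the domain between them. The two collars have distance at least $s_i$. Hence Fact 3.2 gives homeomorphisms
$$\Gamma_i:\mathbb S\times[0,1]\to P_i,\qquad \Gamma_i(\cdot,0)=e_i(\cdot,0),\qquad\Gamma_i(\cdot,1)=e_{i-1}(\cdot,0),$$
such that the mappings $\Gamma_i/s_i$ are uniformly bi-Lipschitz.

*Step 3.* Define $\psi(R^{t-i}\omega):=\Gamma_i(\omega,t)$ and $\psi(0):=0$. This maps the closed ball of radius $R^{-3}$ bijectively onto the closed inside of $S_3$. The numbers $|\psi(z)|$ and $|z|$ are comparable. The mapping is uniformly Lipschitz on each shell, hence Lipschitz on the ball.

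To estimate the inverse, take $q,q'$ in the image with $|q'|\le|q|$. If $|q-q'|\ge|q|/(2M^2)$, comparability of the norms suffices. Otherwise (N1) joins $q$ to $q'$ by a path in $X$ which stays within $M^2|q-q'|\le|q|/2$ of $q$. This path lies in $U_0$ and meets at most two of the spheres. It meets every sphere that separates $q$ from $q'$. So we pass from $q$ to $q'$ in at most three steps of size $O(|q-q'|)$, each with both ends in a single $P_i$. Hence $\psi^{-1}$ is Lipschitz with a uniform constant. ■

### Proof of Proposition 3.1

*Step 1: Approximation by injective slices.* Let $X$ be $\Lambda$-admissible with radius $r$. Introduce a further variable $\delta$, and append to $W(v)$ the $m$ rows of $\delta\cdot\mathrm{Id}$. Write $w_0=W(v_0)\mu_0$ with $\mu_0\in M_{\mathcal G}$. For $0<\delta\le r/2$, let $X_\delta$ be the slice of the enlarged model with center $(0,(v_0,\delta),(w_0,\delta\mu_0))$ in which $E$, $F$ and the new variable are fixed. It is injective and has the same formal dimension as $X$.

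We check that $X_\delta$ is $4\Lambda^2$-admissible with radius $r/2$. Condition (A1) is inherited. For (A2), take $|\beta-w_F|=r/(2\Lambda)$. The point $w'$ supplied by the original model satisfies $(v,w')\in B(u_0,r)$. Thus $w$ and $w'$ both have multipliers of norm at most $\Lambda$, and the appended coordinates change by at most $2\Lambda r$. Smaller values of $|\beta-w_F|$ follow by convexity.

By (A1), $X_\delta$ converges over $B(u_0,r/2)$ to a copy of $X$ as $\delta\to0$. By (R3), regularity at the center therefore has to be proved for injective slices only.

Lemma 3.1 now shows that there are no admissible slices with $k<0$. This starts an induction on $k$, for all $W$ and $\Lambda$ simultaneously. Assume the proposition for $k-1$.

*Step 2: Points with $b\ne0$.* Let $(b,u_0)\in X$ and $b_i=|b|>0$. Within distance $|b|$ of this point, $X$ is the product of the $b_i$-axis with a slice of the model in which column $i$ is deleted. That slice is admissible and has formal dimension $k-1$. By induction, there is a constant $L_*$ such that
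$$X\text{ is }(L_*,\min\{|b|,r\})\text{-regular at }(b,u_0).\tag{1}$$
Consequently, $(L,r)$-regularity at the center implies regularity with radius $r$ at all points $(b,u_0)\in X$, with a constant depending only on $L$ and $L_*$. Indeed, use (R2) if $|b|<r/(4L)$, and (1) otherwise.

It remains to treat the center of an injective slice $X$. Apply Fact 2.1 to the semialgebraic family of the closures of all slices of $\mathbf K$. Let $Z$ be the projection of $X^0$ to $u$-space. We prove the following assertion for $l=0,..,N_0$:

$(\mathrm C_l)$ There is a constant $L_l$ such that $X$ is $(L_l,\rho)$-regular at $(b,u)\in X$ whenever $B(u,\rho)$ lies in $B(u_0,r)$ and contains at most $l$ points of $Z$.

Assertion $(\mathrm C_{N_0})$ completes the induction. As just explained, it suffices to consider $q=(0,u)$ in each case.

*Step 3: Proof of $(\mathrm C_0)$.* Put $\varepsilon_j:=(4N_0)^{-j}$, and take the least $j$ with $\operatorname{dist}(q,X^j)<\varepsilon_j\rho$. Since $B(u,\rho)$ misses $Z$, we have $j\ge1$. Choose $q'\in X^j$ with $|q-q'|<\varepsilon_j\rho$. Then $\operatorname{dist}(q',X^{j-1})\ge\varepsilon_{j-1}\rho/2$.

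Fact 2.1 gives a field $\xi$ whose flow preserves $X$, with $|\xi(q')|=1$ and Lipschitz constant at most $2N_0/(\varepsilon_{j-1}\rho)$. Hence $|\xi(q)|\ge1/2$. After normalization, Lemma 2.2 applies at $q$ with a radius comparable to $\rho$. The resulting slice has formal dimension $k-1$, and the induction hypothesis gives $(\mathrm C_0)$.

*Step 4: $(\mathrm C_l)$ implies $(\mathrm C_{l+1})$.* Suppose that $B(u,\rho)$ contains at most $l+1$ points of $Z$. First consider any $z\in Z\cap B(u,\rho/4)$. Then $(0,z)\in X$. Let $q'=(b',u')\in X$ have distance $d\in(0,\rho/4)$ from $(0,z)$. There are two possibilities.

- If $d=|b'|$, then (1) shows that $X$ is $(L_*,d)$-regular at $q'$.
- If $d=|u'-z|$, then the open ball $B(u',d)$ lies in $B(u,\rho)$ and omits $z$. By $(\mathrm C_l)$, $X$ is $(L_l,d)$-regular at $q'$.

Hence (N1) holds around $(0,z)$ after rescaling by $4/\rho$. Lemma 3.1 supplies (N2). By Lemma 3.3, $X$ is $(L',\rho/4)$-regular at $(0,z)$ for a constant $L'\ge1$.

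If some $z\in Z$ satisfies $|z-u|<\rho/(16L')$, rule (R2) now gives the required regularity at $(0,u)$. If there is no such point, apply $(\mathrm C_0)$ with radius $\rho/(16L')$. This proves Proposition 3.1, and with it Theorems 1.1 and 1.2. ■

**Remark 3.1** The conclusion of Theorem 1.1 fails, in a stable way, for the second order cone $\mathcal Q:=\{b\in\mathbb R^3\mid b_1\ge(b_2^2+b_3^2)^{1/2}\}$. For $n=p=2$, minimize $f=x_1-y_1x_2$ subject to $G:=(x_1,x_2,y_2)\in\mathcal Q$. The analogue of MFCQ holds, since $D_{x_1}G$ lies in the interior of $\mathcal Q$.

Consider any $C^3$-small perturbation of these data, and its KKT-points near $(x,y)=(0,0,1,0)$. Each has a nonzero multiplier on the boundary of $\mathcal Q$. For $G\ne0$ this follows from complementarity. For $G=0$ it holds because the multipliers form the intersection of $\mathcal Q$ with a line. So the KKT-points are given by
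$$G=\rho\,(1,\cos\phi,\sin\phi),\qquad D_xf=\tau\,(1,-\cos\phi,-\sin\phi)\,D_xG,\qquad\rho\ge0,$$
with $(\rho,\phi,\tau)$ near $(0,0,1)$. The implicit function theorem gives $(x,y)=\Psi(\rho,\phi)$, where $\Psi$ is $C^2$-close to $(\rho,\rho\cos\phi,\cos\phi,\rho\sin\phi)$.

The mapping $\Psi(0,\cdot)$ takes its values in the regular curve $G=0$, and its $y_1$-component has a nondegenerate maximum at some $\phi_0$. Therefore
$$\Psi(\rho,\phi)=\Psi(0,\phi_0)+\rho\,a_1+(\phi-\phi_0)^2a_2+o\big(\rho+(\phi-\phi_0)^2\big)$$
with linearly independent vectors $a_1,a_2$. The blow-ups of the KKT set at $\Psi(0,\phi_0)$ thus converge to a closed planar quadrant. By (R3), this set is not a Lipschitz manifold.
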